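\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\Enn}{\mathbb{N}}
\newcommand{\Zee}{\mathbb{Z}}
\DeclareMathOperator{\Fac}{Fac}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Complexity of Comparing Factors and\\ Detecting Repetitions in Automatic Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of two basic questions about automatic sequences in a fixed integer base, positive or negative. The input automata read the most significant digit first. We show that one can decide in polynomial time whether every factor of one sequence occurs in another. By contrast, testing $\alpha$-power-freeness is coNP-complete for every rational $\alpha>1$, over a suitable alphabet and even for uniformly recurrent sequences. For two-sided binary sequences in a negative base, this test is in P when $\alpha\le 7/3$ and coNP-complete when $\alpha>7/3$. If the automata read the least significant digit first, testing $\alpha$-power-freeness over a suitable alphabet is PSPACE-complete.
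\end{abstract}

\section{Introduction}

Many theorems about infinite words are now proved by the program {\tt Walnut} \cite{Mousavi}. The user supplies a DFAO (deterministic finite automaton with output) that computes the $i$th term of a sequence from the digits of $i$, together with a first-order statement. The program then decides whether the statement is true.

Two statements come up particularly often. The first says that $\bf x$ contains a repetition of exponent at least $\alpha$:
\begin{equation}\label{power}
\exists i,p\ \ (p\ge1)\wedge\forall t\ \bigl(0\le t<(\alpha-1)p\implies {\bf x}[i+t]={\bf x}[i+p+t]\bigr).
\end{equation}
The second says that every factor of $\bf x$ is a factor of $\bf y$:
\begin{equation}\label{incl}
\forall i,m\ \exists j\ \forall t\ \bigl(0\le t<m\implies {\bf x}[i+t]={\bf y}[j+t]\bigr).
\end{equation}
Shallit, Shan, and Yang \cite{SSY} extended {\tt Walnut} to negative bases, and hence to two-sided sequences, and they used both statements repeatedly. With \eqref{power} they proved that Shevelev's negabinary analogue of the Thue-Morse sequence has no overlaps. They also verified that a certain two-sided binary word has no repetition of exponent greater than $7/3$, reproving a theorem of Shur \cite{Shur}. That computation took 400G of memory. It is natural to ask whether such costs come from the method or from the problem.

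The decidability of \eqref{power} is due to Allouche, Rampersad, and Shallit \cite{ARS}; see also \cite{SS}. The decidability of \eqref{incl} is due to Fagnot \cite{Fagnot}, and Durand and Leroy \cite{DL} treated uniformly recurrent morphic words. A direct analysis of the automata constructions gives polynomial space for \eqref{power} and exponential space for \eqref{incl}. It bounds the length of a shortest factor of $\bf x$ missing from $\bf y$ by a triple exponential. Khodier, Schaeffer, and Shallit \cite{KSS} gave a way to avoid large intermediate automata in practice, but we know of no better worst-case bounds, and of no hardness results.

Judging by its quantifiers, \eqref{incl} should be the harder problem. Unless $\rm P=NP$, the opposite is true. For a fixed base, positive or negative, and automata reading the most significant digit first, we prove the following.
\begin{itemize}
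\item Statement \eqref{incl} can be decided in polynomial time. If it fails, it fails for a factor of singly exponential length (Theorem~\ref{main1}).
\item Statement \eqref{power} is in NP, even when the rational number $\alpha$ is part of the input (Theorem~\ref{main2}). For each fixed rational $\alpha>1$ it is NP-complete over a suitable alphabet, even for uniformly recurrent sequences (Corollary~\ref{complete}).
\item For binary sequences in a negative base, hardness begins exactly at Shur's exponent $7/3$ (Theorem~\ref{binary}).
\end{itemize}
The reading direction matters: with the least significant digit first, \eqref{power} becomes PSPACE-complete (Theorem~\ref{lsd}).

Both upper bounds come from a phenomenon that is visible in the solution of Shevelev's problems in \cite{SSY}. Record-length prefixes of his sequence occur in the Thue-Morse word at positions $10,58,170,938,\ldots$, which in binary are $1010$, $111010$, $10101010$, $1110101010,\ldots$. We show that, apart from a periodic case, the relative position of two long equal factors always has a long periodic stretch of digits, with a period polynomial in the number of states. Related rationality results, without such complexity bounds, were obtained by Coven, Quas, and Yassawi \cite{CQY} for maps between substitution shifts and by Krawczyk \cite{Kraw} for their automatic points.

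The paper is organized as follows. Section~\ref{two} puts positive and negative bases into a common form. Sections~\ref{three} and~\ref{four} contain the tools. We compare factors in Section~\ref{five} and detect repetitions in Section~\ref{six}. Section~\ref{seven} gives the lower bound, Section~\ref{eight} deals with binary words, and Section~\ref{nine} with the other reading direction. Section~\ref{ten} lists some open questions.

\section{Automata and blocks in base $b$}\label{two}

Fix an integer $b$ with $k=|b|\ge2$. A {\it $b$-automatic sequence} $\bf x$ is indexed by $\Enn$ if $b>0$ and by $\Zee$ if $b<0$. It is given by a DFAO $(Q,\Sigma_k,\Delta,\delta,q_0,\tau)$, with $\Sigma_k=\{0,\ldots,k-1\}$, that outputs ${\bf x}[i]$ on every base-$b$ representation of $i$, leading zeros allowed. Except in Section~\ref{nine}, the most significant digit is read first. After minimizing, we may assume that $\delta(q_0,0)=q_0$. Let ${\bf z}[i]$ be the state reached on input $i$, and let $n$ be an upper bound on $|Q|$. Finite words are indexed from $0$, and $\Fac({\bf x})$ is the set of finite factors of $\bf x$.

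Choose $K=b^r\ge2$. The integers having an $r$-digit representation form an interval $I$ of $K$ elements that contains $0$. For $a\in Q$, let $\sigma(a)$ list the states reached from $a$ on these representations, in increasing order of the integer represented. Then $\sigma$ is a $K$-uniform morphism, and $\sigma(q_0)[d_0]=q_0$ for $d_0=-\min I$. Put
\[X_\ell(a)=\tau(\sigma^\ell(a)).\]
For every $\ell$, the sequence $\bf x$ is the concatenation of the words $X_\ell({\bf z}[i])$ in increasing order of $i$. We call these the {\it blocks of level $\ell$}. The place of a position within its block, a number in $[0,K^\ell)$, is its {\it offset}. The blocks $X_\ell(q_0)$ containing position $0$ are nested and exhaust $\bf x$.

\begin{lemma}\label{appear}
Every factor of $\bf x$ of length at most $K^\ell$ occurs in $X_{\ell+n^2}(q_0)$.
\end{lemma}

\begin{proof}
For $s\ge1$, the sets of length-$2$ factors of $\sigma^s(q_0)$ are nonempty and increasing, and each determines the next. So they are constant from $s=n^2$ on. The given factor lies in $X_\ell(a)X_\ell(a')$ for a factor $aa'$ of $\bf z$, and $aa'$ occurs in $\sigma^{n^2}(q_0)$.
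\end{proof}

A word $w$ has {\it period} $p$ if $w[t]=w[t+p]$ whenever both sides are defined. A {\it match} in $\bf x$ of period $p\ge1$ and {\it excess} $e\ge1$ is an equality
\[{\bf x}[i..i+e-1]={\bf x}[i+p..i+p+e-1].\]
Its {\it exponent} is $1+e/p$. The sequence is {\it $\alpha$-free} if no match has exponent $\ge\alpha$, and {\it $\alpha^+$-free} if no match has exponent $>\alpha$. Thus squarefree means $2$-free, and overlap-free means $2^+$-free.

\section{Simple words}\label{three}

\begin{definition}
A word is {\it $P$-simple} if deleting at most $P$ letters at each end leaves a word, possibly empty, with a period at most $P$.
\end{definition}

A $P$-simple word can be written as $uv^mw$ with $|u|\le P$, $1\le|v|\le P$, and $|w|\le2P$. A factorization like the one in the next lemma appears in work of Fleischer and Shallit \cite{FS}. We include a proof.

\begin{lemma}\label{lex}
Suppose $w$ is the lexicographically least, or greatest, word of its length accepted by a DFA with $N$ states. Then $w$ is $N^3$-simple.
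\end{lemma}

\begin{proof}
By symmetry we may assume that $w$ is least. We may also assume $N\ge2$ and $|w|\ge2N^3$. Call a nonempty factor of $w$, at a given position, a {\it loop} if the DFA is in the same state before and after it.

Suppose $w=xAyBz$, where $A$ and $B$ are loops of equal length. The words $xAAyz$ and $xyBBz$ are accepted and have length $|w|$. Comparing $w$ with the first gives $yB\le Ay$, and comparing it with the second gives $Ay\le yB$. Hence $Ay=yB$, and so
\begin{equation}\label{loop}
AyB\text{ is a prefix of }AAA\cdots.
\end{equation}

Cut any factor of length $N^3$ into $N^2$ pieces of length $N$. Each piece contains a loop, so $N$ of the pieces contain loops of the same length. Apply \eqref{loop} to the first and last of these. We find that the factor contains $A^N$, where $A$ is a loop and $|A|\le N$. By determinism, all $N$ copies of $A$ are loops.

In this way we find $A^N$ among the first $N^3$ letters of $w$, and $B^N$ among the last $N^3$. Now $A^{|B|}$ and $B^{|A|}$ are disjoint loops of the same length. By \eqref{loop}, the factor stretching from one to the other has period $|A||B|\le N^2$.
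\end{proof}

From now on, the {\it expansion} of a number in $[0,K^j)$ means its ordinary base-$K$ expansion, padded to $j$ digits.

\begin{lemma}\label{subtract}
If $f,f'\in[0,K^j)$ have $P$-simple expansions, then $(f'-f)\bmod K^j$ has a $2P^2$-simple expansion.
\end{lemma}

\begin{proof}
After we delete $P$ digits at each end, the two expansions have a common period $d\le P^2$. Subtract from right to left. Passing over one period transforms the borrow by a map $\varphi:\{0,1\}\to\{0,1\}$, and every such map satisfies $\varphi^3=\varphi$. So after $d$ more digits are deleted on the right, the result has period $2d$.
\end{proof}

\section{Components for aligning two sequences}\label{four}

Let $\bf x$ and $\bf y$ be automatic in bases having the common power $K$, each generated by a DFAO with at most $n$ states. We allow ${\bf x}={\bf y}$. We write $\sigma',\tau',q_0',Y_\ell$ for the objects belonging to $\bf y$.

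\subsection{Landmarks}

The next definition depends only on the letters of a word, and not on how the word is cut into blocks.

\begin{definition}
A position $t$ of a finite word $U$ is a {\it landmark of level $j$} if there is a positive multiple $p$ of $K^j$ such that $U[t]\ne U[t+p]$ and at least one of the following holds:
\begin{itemize}
\item $U[t-s]=U[t+p-s]$ for $1\le s<K^j$;
\item $U[t+s]=U[t+p+s]$ for $1\le s<K^j$.
\end{itemize}
All positions involved must lie in $U$.
\end{definition}

\begin{lemma}\label{landmark}
Suppose $U$ has a landmark of level $j$. Suppose it has occurrences in $\bf x$ and in $\bf y$ that start at level-$j$ offsets $o$ and $o'$, respectively. Then $(o'-o)\bmod K^j$ has a $2n^{12}$-simple expansion.
\end{lemma}

\begin{proof}
Let $t$ and $p$ be as in the definition, and consider the occurrence in $\bf x$. Positions $t$ and $t+p$ of $U$ lie in blocks $X_j(a)$ and $X_j(a')$, both at offset $f=(o+t)\bmod K^j$. By the definition, $f$ is the first or the last offset at which these two blocks differ.

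The expansions of the offsets at which they differ are the length-$j$ words accepted by the following DFA on $Q^2$. It starts in $(a,a')$, moves from $(c,c')$ to $(\sigma(c)[d],\sigma(c')[d])$ on digit $d$, and accepts when the two outputs differ. By Lemma~\ref{lex}, the expansion of $f$ is $n^6$-simple. The same holds for $f'=(o'+t)\bmod K^j$. Since $o'-o\equiv f'-f\pmod{K^j}$, Lemma~\ref{subtract} finishes the proof.
\end{proof}

\subsection{The alignment automaton}

The states of the {\it alignment automaton} are the triples $(a;c,c')$, where $a$ is a state for $\bf x$ and $c,c'$ are states for $\bf y$. On a pair $(d,r)$ of base-$K$ digits it makes the transition
\[(a;c,c')\longrightarrow\bigl(\sigma(a)[d];\ \sigma'(cc')[d+r],\ \sigma'(cc')[d+r+1]\bigr).\]
This is well defined because $d+r+1<2K$. By induction on $\ell$, reading the $\ell$-digit expansions of $t$ and $p$ in parallel leads from $(a;c,c')$ to
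\begin{equation}\label{align}
\bigl(\sigma^\ell(a)[t];\ \sigma'^{\,\ell}(cc')[t+p],\ \sigma'^{\,\ell}(cc')[t+p+1]\bigr).
\end{equation}
Call $(a;c,c')$ {\it discordant} if $\tau(a)\ne\tau'(c)$. A triple is {\it reachable along $w$} if it is reached on some input whose second track is $w$.

Say that $(a;c,c')$ {\it fits} the $\ell$-digit expansion $w$ of $p$ if $X_\ell(a)$ occurs at position $p$ in $Y_\ell(c)Y_\ell(c')$. By \eqref{align}, this holds exactly when no discordant triple is reachable from $(a;c,c')$ along $w$. Consequently, a triple fits $w_1w_2$ if and only if every triple reachable from it along $w_1$ fits $w_2$.

\section{Comparing factors in polynomial time}\label{five}

\begin{theorem}\label{main1}
Fix two bases, positive or negative, with a common power $K\ge2$. There is a polynomial $L=L(n)=O(n^{17})$ with the following property. If $\bf x$ and $\bf y$ are generated in these bases by DFAOs with at most $n$ states, most significant digit first, then
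\[\Fac({\bf x})\subseteq\Fac({\bf y})\iff X_L(q_0)\in\Fac({\bf y}).\]
In particular, if some factor of $\bf x$ is missing from $\bf y$, then one of length $K^L$ is missing. Inclusion and equality of the two sets of factors are decidable in polynomial time.
\end{theorem}

\begin{proof}
Put
\[P=2n^{12},\qquad M=n^5+n^2,\qquad J=P(M+2),\qquad L=J+M+n^2+n+2.\]
Suppose $U=X_L(q_0)$ occurs in $\bf y$. We must show that every factor of $\bf x$ does. Call a pair of states $cc'$ {\it legal} if it occurs in the state sequence of $\bf y$.

\medskip\noindent{\it Step 1: for some legal $cc'$, the triple $(q_0;c,c')$ fits a word $uv^Mw$ with $v$ nonempty.}

Write $B_i=X_J({\bf z}[i])$. Two of the states ${\bf z}[0],\ldots,{\bf z}[n]$ coincide. So there is an $s$ with $1\le s\le n$ such that $B_i=B_{i+s}$ for at least one $i$.

Suppose first that this equality fails for some other index. Then there is an $i$ such that it holds for exactly one of $i$ and $i+1$. The word $B_i\cdots B_{i+s+1}$ has a landmark of level $J$, with $p=sK^J$. Indeed, we can take the first difference between $B_{i+1}$ and $B_{i+1+s}$, or the last difference between $B_i$ and $B_{i+s}$, whichever pair is unequal. This word has length at most $K^{J+n+1}$, so it is a factor of $U$ by Lemma~\ref{appear}. Hence $U$ has a landmark of level $J$.

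Now $U$ occurs in $\bf x$ at level-$J$ offset $0$. It also occurs at some position $p<K^L$ in $Y_L(c)Y_L(c')$, with $cc'$ legal. By Lemma~\ref{landmark}, the last $J$ digits of $p$ form a $P$-simple word. By the choice of $J$, this word contains an $M$th power, as required.

Suppose instead that $B_i=B_{i+s}$ for all $i$. Then $\bf x$ has period $\pi=sK^J\le K^{J+n}$. Let $\ell=J+n+M$, so that $|U|\ge4K^\ell$. Since $U$ has period $\pi$, the occurrences of $X_\ell(q_0)$ in $U$ include all positions in some residue class modulo $\pi$ that leave room for it. In an occurrence of $U$ in $\bf y$, a level-$\ell$ block of $\bf y$ starts within the first $K^\ell$ letters of $U$. Therefore $X_\ell(q_0)$ occurs in $\bf y$ at a level-$\ell$ offset less than $\pi$. The expansion of this offset begins with $0^M$, as required.

\medskip\noindent{\it Step 2: pumping.}

Start the alignment automaton in $(q_0;c,c')$. Feed it the digit $d_0$ repeatedly on the first track, and $uv^i$ on the second. It reaches a triple $T_i$ that has first component $q_0$, has a legal pair as its other components, and fits $v^{M-i}w$. There are $i_1<i_2\le n^2$ with $T_{i_1}=T_{i_2}$. Call this triple $T$, and put $V=v^{i_2-i_1}$. Since $M-i_1\ge n^3(i_2-i_1)$, the triple $T$ fits $V^{n^3}w'$ for some word $w'$.

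Let $S_i$ be the set of triples reachable from $T$ along $V^i$. Since $T\in S_1$, we have $S_0\subseteq S_1\subseteq\cdots$. Each of these sets determines the next, and there are at most $n^3$ triples. So $S_i=S_{n^3}$ for all $i\ge n^3$, and $T$ fits $V^iw'$ for all such $i$. Thus $X_\ell(q_0)$ occurs in $\bf y$ for arbitrarily large $\ell$. These words exhaust $\bf x$, so $\Fac({\bf x})\subseteq\Fac({\bf y})$.

\medskip\noindent{\it Step 3: the algorithm.}

By Lemma~\ref{appear}, it remains to test whether $X_L(q_0)$ occurs in $Y_{L+n^2}(q_0')$. Each of these words is generated by a straight-line program, that is, a context-free grammar producing a single word, of size $O(KnL)$. Karpinski, Rytter, and Shinohara \cite{KRS} proved that, given straight-line programs for a pattern and a text, one can decide in polynomial time whether the pattern occurs in the text.
\end{proof}

\begin{remark}
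An exponential length is necessary. In base $k$, let ${\bf y}[i]=1$ if $k^n\mid i$, and ${\bf y}[i]=0$ otherwise. This sequence is generated by $n+1$ states, and the shortest factor of $000\cdots$ that it lacks has length $k^n$.
\end{remark}

For one-sided $\bf x$ and $\bf y$, let $v(i)$ be the length of the longest common prefix of $\bf x$ and ${\bf y}[i]{\bf y}[i+1]\cdots$. This is the function that Shevelev studied for one particular pair of sequences; see \cite{SSY}. Theorem~\ref{main1} says that either $v(i)<K^L$ for all $i$, or $v$ takes arbitrarily large (possibly infinite) values. We can tell which in polynomial time.

\section{Short certificates for repetitions}\label{six}

The first repetition in an automatic sequence may have a period with superpolynomially many digits (Remark~\ref{late}). We show that it nevertheless has a short description.

\begin{theorem}\label{main2}
Fix the base $b$. Given a DFAO reading the most significant digit first, and a rational number $\alpha>1$ written in binary, the problem of deciding whether the sequence is $\alpha$-free is in {\rm coNP}. The same holds for $\alpha^+$-freeness.
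\end{theorem}

\begin{proof}
Put $\theta=\alpha-1$. Call a match {\it bad} if $e\ge\theta p$, or, for $\alpha^+$-freeness, if $e>\theta p$. In this proof, ``polynomial'' means polynomial in $n$ and the length of $\alpha$, and ``simple'' means $P$-simple for a polynomial $P$.

Suppose there is a bad match. Choose one with the least period $p$, and shorten it so that $e\le\theta p+1$. Let $j\ge0$ be greatest such that
\[2(n+2)K^j\le\min(p,e),\]
and put $j=0$ if there is no such integer. Since $p\le\max(1,1/\theta)\min(p,e)$, we have $p+e\le K^{j+\ell_0}$ for a polynomial $\ell_0$. By Lemma~\ref{appear}, the match occurs in
\[W=X_\ell(q_0),\qquad\text{where }\ell=j+\ell_0+n^2.\]
Extend it to a maximal interval $[i_1,i_2)\subseteq[0,K^\ell-p)$ on which $W[t]=W[t+p]$. We claim that the $\ell$-digit expansions of $p$, $i_1$, and $i_2$ are simple. If $j=0$, then $\ell$ is polynomial and there is nothing to prove. So assume $j\ge1$.

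\medskip\noindent{\it Step 1: the period is simple.}

Let $U$ be the repeated word, of length $e$, and consider its left occurrence in the match. Its first $(n+2)K^j$ letters contain $n+1$ consecutive blocks of level $j$. Two of these are equal. Say they start at positions $s$ and $s+p'$ of $U$. Then $K^j\mid p'$ and $p'\le nK^j<p/2$.

If $U[t]=U[t+p']$ for all $t$ with $s\le t<e-p'$, we get a match of period $p'$ and excess $e-p'-s>e/2$. This match is bad, contrary to the choice of $p$. So there is a least $t\ge s$ with $U[t]\ne U[t+p']$. We have $t\ge s+K^j$, and hence $t$ is a landmark of level $j$.

Apply Lemma~\ref{landmark}, with ${\bf y}={\bf x}$, to the two occurrences of $U$ at distance $p$. It shows that the last $j$ digits of $p$ form a simple word. Since $\ell-j$ is polynomial, the whole expansion of $p$ is simple. Write it as $uv^mw$, with $u,v,w$ of polynomial length, $v$ nonempty, and $|u|\ge\ell-j$.

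\medskip\noindent{\it Step 2: the endpoints are simple.}

Call $t\in[0,K^\ell)$ a {\it mismatch} if $W[t]\ne(WW)[t+p]$. By \eqref{align}, this means that the alignment automaton, started in $(q_0;q_0,q_0)$, reaches a discordant triple on input $(t,p)$.

If $i_2=K^\ell-p$, then $i_2$ is simple by Lemma~\ref{subtract}. Otherwise $i_2$ is a mismatch. Since $i_2-i_1\ge e\ge K^j$, it is the first mismatch in its level-$j$ block. In particular, it is the least mismatch having its first $|u|$ digits.

Consider the DFA whose state consists of a triple and a position in $v$. It reads the first track of the alignment automaton and supplies the second track $vvv\cdots$ itself. It starts in the triple reached on the first $|u|$ digits of $(i_2,p)$. It accepts if a discordant triple is reachable along $w$ from the current triple. The next $m|v|$ digits of $i_2$ form the least word of that length accepted by this DFA, which has at most $n^3|v|$ states. By Lemma~\ref{lex}, the expansion of $i_2$ is simple.

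Similarly, either $i_1=0$ or $i_1-1$ is the last mismatch in its level-$j$ block. In the second case, the same argument with greatest words shows that $i_1-1$ is simple. Then so is $i_1$, by Lemma~\ref{subtract}. This proves the claim.

\medskip\noindent{\it Step 3: the certificate.}

Read the expansions of $i_1$, $i_2$, and $p$ in parallel. The product of three periods is a common period, so the resulting word is simple. Write it as $ABB\cdots BC=AB^mC$, where $A,B,C$ have polynomial length, $B$ is nonempty, and $m$ is a new exponent. The certificate consists of $A,B,C$, and $m$ in binary. Any word of this form determines numbers $\ell,i_1,i_2,p$, and it describes a bad match exactly when the following two conditions hold.
\begin{itemize}
\item[(a)] We have $p\ge1$, $i_2+p\le K^\ell$, and $i_2-i_1\ge\theta p$ (respectively, $i_2-i_1>\theta p$).
\item[(b)] There is no mismatch in $[i_1,i_2)$.
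\end{itemize}

Sum the geometric series and clear denominators. Each inequality in (a) becomes a condition on the sign of $\beta K^{m|B|}+\gamma$. Here $\beta$ and $\gamma$ are integers, computable in polynomial time and independent of $m$. These signs are constant for $m\ge m_0$, where $m_0$ is polynomial. So (a) can be checked in polynomial time.

Condition (b) says that $AB^mC$ is rejected by an NFA with $N=O(n^3)$ states. This NFA guesses the digits of $t$, compares $t$ with $i_1$ and $i_2$, and runs the alignment automaton. We check (b) by raising the Boolean transition matrix of $B$ to the $m$th power by repeated squaring.

Finally, this matrix has at most $2^{N^2}$ distinct powers. If $m\ge m_0+2^{N^2}$, we can therefore decrease $m$, keeping it at least $m_0$, without changing the power. This preserves (a) and (b). So there is a certificate in which $m$ has polynomially many bits.
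\end{proof}

\section{Detecting repetitions is hard}\label{seven}

\subsection{A sequence with switches}

Fix an integer $h\ge2$ and an integer $R\ge2$. Let $g\ge1$ be a parameter, and put $H=g+h+R$. Write each nonzero integer as $i=b^{\nu(i)}u(i)$ with $k\nmid u(i)$. Define the {\it index} and the {\it window} of $i$ by
\[c(i)=u(i)\bmod k^g,\qquad \omega(i)=\bigl\lfloor (u(i)\bmod k^{g+h})/k^g\bigr\rfloor.\]
Suppose some of the nonzero integers have been declared {\it active}. Define ${\bf x}[0]=(0,0,0)$ and ${\bf x}[i]=(i\bmod k^h,A(i),B(i))$ for $i\ne0$, where
\[A(i)=\begin{cases}u(i)\bmod k^h,&\text{if }\nu(i)<g;\\0,&\text{otherwise,}\end{cases}
\qquad
B(i)=\begin{cases}1+\omega(i),&\text{if $i$ is active;}\\0,&\text{otherwise.}\end{cases}\]
The alphabet of $\bf x$ depends only on $k$ and $h$.

\begin{lemma}\label{switch}
\leavevmode
\begin{itemize}
\item[(a)] Let $p\ge1$. Suppose that for every $\nu\le\nu(p)$, any $2k^{\nu+g}$ consecutive positions include an active $i$ with $\nu(i)=\nu$. Then every match of period $p$ has excess less than $2k^{1-h}p$.
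\item[(b)] Let $\nu_0\ge g$, and let $E$ be an interval of $k^{\nu_0+H}-1$ nonzero positions. Suppose no $i\in E$ with $\nu(i)\ge\nu_0$ is active. Suppose that for the other $i\in E$, being active depends only on $\nu(i)$ and $c(i)$. Then $\bf x$ has a match of exponent at least $R$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $s=\nu(p)$. If $s<h$, the first components of ${\bf x}[i]$ and ${\bf x}[i+p]$ always differ. So assume $s\ge h$. It suffices to show that any $2k^{s-h+1}$ consecutive positions include an $i$ with ${\bf x}[i]\ne{\bf x}[i+p]$.

If $s-h+1<g$, choose $i$ with $\nu(i)=s-h+1$. Adding $p$ to $i$ preserves $\nu(i)$, and changes $u(i)$ by a multiple of $k^{h-1}$ that is not a multiple of $k^h$. So $A(i)\ne A(i+p)$.

Otherwise choose an active $i$ with $\nu(i)=s-h+1-g$. Adding $p$ preserves $\nu(i)$, and changes $u(i)$ by a multiple of $k^{g+h-1}$ that is not a multiple of $k^{g+h}$. So $\omega(i)\ne\omega(i+p)$. Hence $B(i)\ne B(i+p)$, whether or not $i+p$ is active.

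(b) Let $p=k^{\nu_0+g+h}$, and suppose $i,i+p\in E$. If $\nu(i)<\nu_0$, adding $p$ changes neither $\nu(i)$ nor $u(i)\bmod k^{g+h}$. If $\nu(i)\ge\nu_0$, then $A$ and $B$ vanish at both positions. The first components agree in both cases. So $\bf x$ has period $p$ on $E$, and $|E|=k^Rp-1\ge Rp$.
\end{proof}

\subsection{The reduction}

We encode truth assignments by residues modulo primes, as Stockmeyer and Meyer \cite{SM} did for unary languages.

\begin{theorem}\label{gap}
Fix the base $b$, a real $\epsilon>0$, and an integer $R\ge2$. There is an alphabet $\Gamma$ for which the following holds. From a {\rm 3-CNF} formula $\varphi$ one can compute, in polynomial time, a DFAO generating a uniformly recurrent sequence $\bf x$ over $\Gamma$ such that
\begin{itemize}
\item if $\varphi$ is unsatisfiable, then $\bf x$ is $(1+\epsilon)$-free;
\item if $\varphi$ is satisfiable, then $\bf x$ has a match of exponent at least $R$.
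\end{itemize}
\end{theorem}

\begin{proof}
Choose $h\ge2$ with $2k^{1-h}\le\epsilon$. If $\varphi$ has $C$ clauses, let $g$ be least with $k^g\ge2(C+1)$. Give the clauses distinct indices in $[2,k^g)$ that are not divisible by $k$. Associate the $j$th variable with the $j$th prime $\pi_j$. An integer $\lambda\ge0$ {\it encodes} the assignment in which the $j$th variable is true exactly when $\pi_j\mid\lambda$. Every assignment is encoded by some $\lambda\ge1$.

Declare $i$ active if $c(i)$ is the index of a clause that is false under the assignment encoded by $\lfloor\nu(i)/H\rfloor$.

If $\varphi$ is unsatisfiable, then for each $\nu$ some clause is false. The integers with this value of $\nu$ and the index of this clause are active, and they form an arithmetic progression of difference $k^{\nu+g}$. So Lemma~\ref{switch}(a) applies to every $p$. If $\lambda\ge1$ encodes a satisfying assignment, then Lemma~\ref{switch}(b) applies with $\nu_0=\lambda H$ and $E=[1,k^{\nu_0+H})$.

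The DFAO has an initial state for $i=0$. For $i\ne0$ it stores $u(i)\bmod k^{g+h}$ and $\min(\nu(i),g+h)$. If $c(i)$ is the index of a clause, it also stores $\nu(i)$ modulo $H\pi\pi'\pi''$, where $\pi,\pi',\pi''$ are the primes of that clause. Reading $0$ increments $\nu$ and preserves $u$. Reading $d\ne0$ replaces $u$ by $b^{\nu+1}u+d$ and resets $\nu$ to $0$. The stored data suffice for these updates and determine ${\bf x}[i]$. Since $k^{g+h}=O(C)$, there are polynomially many states.

Finally, fix a finite interval of positions containing $0$, and let $V$ be large. Translation by any $T=b^Vu$ with $u\equiv1\pmod{k^g}$ preserves the letters at the nonzero positions of the interval. Also ${\bf x}[T]=(0,0,0)={\bf x}[0]$, since no clause has index $1$. These $T$ form an arithmetic progression, so $\bf x$ is uniformly recurrent.
\end{proof}

Taking $1+\epsilon\le\alpha<R$ and using Theorem~\ref{main2}, we get the following.

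\begin{corollary}\label{complete}
For every base $b$ and rational $\alpha>1$, there is an alphabet over which testing $\alpha$-freeness, and testing $\alpha^+$-freeness, are {\rm coNP}-complete for DFAOs reading the most significant digit first. Hardness holds even for uniformly recurrent sequences.
\end{corollary}

\begin{remark}\label{late}
Let $\varphi$ have $N$ variables, and let it say that the first is false and the others are true. The least $\lambda$ encoding this assignment is $\pi_2\cdots\pi_N\ge2^{N-1}$. So $\bf x$ has a match of exponent at least $R$. But by Lemma~\ref{switch}(a), every match of exponent at least $1+\epsilon$ has period at least $k^{2^{N-1}}$. The number of states is polynomial in $N$. Thus the length bound of Theorem~\ref{main1} has no analogue for repetitions.
\end{remark}

\section{Binary words and the exponent $7/3$}\label{eight}

Let $\mu$ be the morphism $0\to01$, $1\to10$, and let $\bf t$ be the Thue-Morse word, which is overlap-free and uniformly recurrent. We use the following published results.
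\begin{itemize}
\item[(A)] For every finite alphabet $\Gamma$, some uniform morphism $\Gamma^*\to\{0,1,2\}^*$ maps squarefree words to squarefree words (Brandenburg \cite{Brand}).
\item[(B)] Some uniform morphism $\{0,1,2,3\}^*\to\{0,1\}^*$ maps squarefree words to $(7/3)^+$-free words (Karhum\"aki and Shallit \cite{KS}).
\item[(C)] Every finite $(7/3)$-free binary word has the form $u\mu(w)u'$, where $|u|,|u'|\le2$ and $w$ is $(7/3)$-free \cite{KS}.
\item[(D)] If two one-sided sequences are automatic in multiplicatively independent positive bases and have the same factors, then they are ultimately periodic (Fagnot \cite{Fagnot}).
\end{itemize}

\begin{theorem}\label{binary}
Fix the base $b$ and a rational $\alpha>1$, and consider DFAOs reading the most significant digit first.
\begin{itemize}
\item[(a)] Testing whether a ternary sequence is squarefree is {\rm coNP}-complete.
\item[(b)] For binary sequences, testing $\alpha$-freeness is {\rm coNP}-complete if $\alpha>7/3$, and testing $\alpha^+$-freeness is {\rm coNP}-complete if $\alpha\ge7/3$.
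\item[(c)] If $b<0$, then for binary sequences testing $\alpha$-freeness is in {\rm P} if $\alpha\le7/3$, and testing $\alpha^+$-freeness is in {\rm P} if $\alpha<7/3$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a) and (b), membership in coNP is Theorem~\ref{main2}. For hardness, use Theorem~\ref{gap} with $\epsilon=1$ and $R>\max(\alpha,2)$. Apply the morphism of (A) to $\bf x$, followed, for (b), by that of (B). If $\varphi$ is unsatisfiable, the image is squarefree or $(7/3)^+$-free, respectively. If $\varphi$ is satisfiable, the image still has a match of exponent at least $R$.

We must check that the image of $\bf x$ under a fixed $\Lambda$-uniform morphism has a DFAO of polynomial size. Write the number read so far as $\Lambda q+r$ with $0\le r<\Lambda$. Reading a digit $d$ replaces $q$ by $bq+d'$, where $d'=\lfloor(br+d)/\Lambda\rfloor$. If $b>0$, then $d'$ is a digit, and it suffices to store $r$ and ${\bf z}[q]$. If $b<0$, then $-k\le d'<k$, and we store $r$ and ${\bf z}[q-3..q+3]$. For $|j|\le3$ we can write $bq+d'+j=b(q+j')+d''$ with $d''$ a digit and $|j'|\le3$. So this information can be updated.

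For (c), every binary word of length $4$ contains a square. So we may assume $\alpha>2$ for the first test and $\alpha\ge2$ for the second. We claim that both tests then amount to asking whether $\Fac({\bf x})\subseteq\Fac({\bf t})$.

If this inclusion holds, then $\bf x$ is overlap-free and passes the test. Conversely, if $\bf x$ passes, then it is $(7/3)$-free, and we recall why this implies the inclusion (see \cite{Shur}). Let $f$ be a factor of $\bf x$, and choose $\ell$ with $2^\ell\ge|f|$. Since $\bf x$ is two-sided, we can extend $f$ by $2^{\ell+1}$ letters on each side. Applying (C) $\ell$ times writes the extension as $u\mu^\ell(w)u'$ with $|u|,|u'|<2^{\ell+1}$. So $f$ is a factor of $\mu^\ell(w)$. It is therefore a factor of $\mu^\ell(cc')$ for some letters $c,c'$, and hence of $\bf t$.

If $k$ is a power of $2$, Theorem~\ref{main1} decides the inclusion in polynomial time. Otherwise the inclusion never holds. Indeed, the right half of $\bf x$ is $k$-automatic \cite{SSY}. If the inclusion held, this half would have exactly the factors of $\bf t$, by uniform recurrence, contradicting (D).
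\end{proof}

So the overlap test for Shevelev's sequence in \cite{SSY} is an instance of a polynomial-time problem. The expensive verification of Shur's theorem is an instance of the first coNP-complete case.

\section{Reading the least significant digit first}\label{nine}

\begin{theorem}\label{lsd}
For every base $b$ and rational $\alpha>1$, there is an alphabet over which testing $\alpha$-freeness, and testing $\alpha^+$-freeness, are {\rm PSPACE}-complete for DFAOs reading the least significant digit first.
\end{theorem}

\begin{proof}
For membership, guess the digits of $i_1$, $i_2$, $p$, and $i_2+p$ one position at a time. Fixed automata check the arithmetic conditions for a bad match; for negative bases, the adder and comparator are given in \cite{SSY}. An NFA with $O(n^2)$ states guesses $t\in[i_1,i_2)$ and $t+p$, and accepts if ${\bf x}[t]\ne{\bf x}[t+p]$. We store its set of current states and require that it reject. This takes nondeterministic polynomial space, which suffices by Savitch's theorem.

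For hardness we use Kozen's theorem \cite{Kozen}: deciding whether $C$ given DFAs over $\{0,1\}$ accept a common word is PSPACE-complete. Replace each language $\cal L$ by ${\cal L}10^*$, viewed as a language over $\Sigma_k$. This preserves the answer, increases the size by a constant factor, and makes acceptance insensitive to appended zeros.

Choose $h$ and $R$ with $1+2k^{1-h}\le\alpha<R$. Choose $g$ and the indices as in Theorem~\ref{gap}, with automata in place of clauses. Let the {\it tail} of $i$ be its sequence of base-$b$ digits in positions $2g+H$ and higher, least significant first. If $g\le\nu(i)<g+H$, declare $i$ active exactly when $c(i)$ is the index of an automaton that rejects the tail of $i$. Declare all other nonzero integers active.

A DFAO of polynomial size computes ${\bf x}[i]$. It records $i\bmod k^h$, counts positions and initial zeros up to $2g+H$, and records the $g+h$ digits starting at the first nonzero one. If $g\le\nu(i)<g+H$, it knows $c(i)$ by the time the tail begins, and it runs the corresponding automaton.

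Suppose there is no common word, and let $g\le\nu<g+H$. Any $2k^{\nu+g}$ consecutive positions contain an interval of $k^{\nu+g}$ integers that share all their digits in positions $\nu+g$ and higher. Some automaton rejects their common tail. The interval contains an $i$ with $\nu(i)=\nu$ that has the index of this automaton, and this $i$ is active. For the other values of $\nu$, the hypothesis of Lemma~\ref{switch}(a) is clear. So $\bf x$ is $\alpha$-free.

Now suppose there is a common word. The integers with this tail form an interval of length $k^{2g+H}\ge2k^{g+H}$. Let $E$ consist of the integers strictly between two consecutive multiples of $k^{g+H}$ in this interval. Lemma~\ref{switch}(b), with $\nu_0=g$, gives a match of exponent at least $R>\alpha$.
\end{proof}

\section{Final remarks}\label{ten}

We have made no attempt to optimize the exponent $17$ in Theorem~\ref{main1}. It would be useful to find its true value and a practical version of the algorithm. We also leave open the complexity of comparing factors when the least significant digit is read first, and the one-sided analogue of Theorem~\ref{binary}(c).

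The proof of Lemma~\ref{landmark} uses the fact that all blocks of a given level have the same length. This fails in the Fibonacci and negaFibonacci systems. Do Theorems~\ref{main1} and~\ref{main2} have analogues there?

\end{document}
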